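\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{\bf Short Proofs and a Correction for the Fortification\\ of Distribution Network Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ke\c{s}rit, \c{C}avdar, and Geunes study how to divide a fortification budget among the nodes of a network facing a disturbance of random severity. Their main result is that the problem is $\mathcal{NP}$-hard on trees, but polynomially solvable on series systems under mild conditions on the severity distribution. We give short proofs of both parts. Hardness follows from a single inequality, and holds even for triangular distributions. For series systems, a two-node example shows that the original argument rests on a false lemma. We replace it with a vertex argument and a summation by parts, which reduce the problem to $\mathcal{O}(n^2)$ equations in one unknown. This solves the triangular case exactly in $\mathcal{O}(n^2)$ time. The other S-shaped families named by those authors are solved to tolerance $\epsilon$ in time $n^3\log^{\mathcal{O}(1)}(1/\epsilon)$. We do not recover their single factor of $\log(1/\epsilon)$, and we show that it is unattainable for general unimodal densities accessed by evaluation.
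\end{abstract}

\section{Introduction}

A node of a power, water, or gas network can serve its customers only while every node between it and the source is working. Money spent on protecting a node is therefore wasted unless its predecessors are protected at least as well. \citet{kesrit} model this situation as a continuous knapsack problem with precedence constraints, in which the return at each node is proportional to the cumulative distribution function (CDF) of the disturbance severity. This function is typically S-shaped, so the problem is not convex.

Their main result has two parts: $\mathcal{NP}$-hardness on trees (their Proposition~2) and polynomial solvability on series systems (their Section~4.1). The second part is derived from the full Karush--Kuhn--Tucker (KKT) system and two exchange lemmas, each with several cases. These lemmas assert that one fractional level suffices on the convex part of the CDF and one on the concave part. The assertion about the concave part is false, and the resulting algorithm can return a suboptimal solution. We know of no published repair.

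Our proof needs no exchange arguments. The levels on the convex part can be placed on an edge of a simplex, so they involve one fractional value. The levels on the concave part are explicit functions of the budget multiplier. The table compares the resulting running times with those originally stated.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Severity distribution & Originally stated & Proved here\\
\hline
General S-curve & $\mathcal{O}(n^3)$ univariate equations & $\mathcal{O}(n^2)$ univariate equations\\
Triangular & $\mathcal{O}(n^3)$ & $\mathcal{O}(n^2)$\\
Convex CDF & $\mathcal{O}(n^2)$ & $\mathcal{O}(n^2)$\\
Strictly concave CDF & $\mathcal{O}(n^2)$ & $\mathcal{O}(n^2\log(1/\epsilon))$\\
Normal, gamma, Weibull, etc. & $\mathcal{O}(n^3\log(1/\epsilon))$ & $n^3\log^{\mathcal{O}(1)}(1/\epsilon)$\\
\hline
\end{tabular}
\end{center}

Our equations have up to $n$ terms, whereas theirs have two. In the last two rows our bounds are polynomial, but fall short of the stated dependence on $\epsilon$. The stated bounds in those rows rely on the false lemma.

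Section~\ref{s:lit} credits the ideas we use. Section~\ref{s:model} states the model and the hardness result, Section~\ref{s:series} treats series systems, and Section~\ref{s:end} concludes. Proofs appear in the Appendix.

\section{Literature Review}\label{s:lit}

We draw on two lines of work, one for each part of the S-curve.

\subsection{Knapsack Problems with S-Shaped Returns}

\citet{ginsberg}, \citet{agrali}, \citet{srivastava}, and \citet{fravel} allocate a budget among S-shaped returns without precedence constraints. A recurring principle in this literature is that at most one variable needs to lie strictly inside the convex region. Lemma~1 of \citet{kesrit} extends this principle to series systems. Our Lemma~\ref{l:low} is essentially their statement, reproved using the standard fact that a convex function on a polytope is maximized at a vertex. Our hardness proof keeps their idea of bounding the CDF by a line, but needs neither an auxiliary zero-cost node nor a specially constructed distribution.

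\subsection{Optimization under Order Constraints}

Removing an order constraint by passing to a concave majorant is the classical method of isotonic regression \citep{barlow}. In economics it is called ironing \citep{myerson,toikka}. \citet{augias} extends it to certain quasi-concave objectives. Lemma~\ref{l:high} is the discrete ironing argument, which we prove in full. Our contribution is to apply it only to the nodes at or above the mode, and to tie these nodes to the others through the budget multiplier.

\section{Problem Definition and Model Properties}\label{s:model}

\subsection{Problem Formulation}

The network is a tree on nodes $1,\dots,n$ with source $1$, and $\pi(i)$ is the parent of $i$. Node $i$ has $w_i>0$ customers, and fortifying it to level $x_i\in[0,1]$ costs $c_ix_i$, where $c_i>0$.\footnote{Positivity loses nothing in a series system. A node with $c_i=0$ can be merged with its predecessor, or fixed at $1$ if it is first. A node with $w_i=0$ can be merged with its successor, or fixed at $0$ if it is last.} Write $C_j=\sum_{i\le j}c_i$ and $W_j=\sum_{i\le j}w_i$. The budget satisfies $0<B<C_n$.

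Let $F$ be the continuous CDF of the severity. Node $i$ keeps its service with probability $F(y)$, where $y$ is the lowest level on the path from the source to $i$. Replacing every level by this path minimum preserves all these probabilities and does not raise the cost. Hence the expected number of customers served is maximized by solving
\begin{align*}
[KP_F]\qquad \text{Maximize}\quad & z(x)=\sum_{i=1}^n w_iF(x_i)\\
\text{Subject to:}\quad & \sum_{i=1}^n c_ix_i\le B,\qquad x\in[0,1]^n,\qquad x_i\le x_{\pi(i)}\quad(i\ne1).
\end{align*}
For a distribution with unbounded support we restrict $F$ to $[0,1]$. Truncating the distribution instead changes $F$ affinely and gives the same optimal solutions.

\subsection{Hardness on Trees}

\begin{prop}\label{p:hard}
Problem $[KP_F]$ is $\mathcal{NP}$-hard, even on stars. This holds for every fixed $F$ admitting rationals $\kappa>0$ and $\tau\in(0,1]$ such that $F(y)\le\kappa y$ on $[0,1]$, with equality exactly at $0$ and $\tau$.
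\end{prop}

The case $\kappa=\tau=1$ covers $F(y)=y^2$ and all the distributions used in the original reduction. The condition also holds for the triangular distribution with mode $\tau^2$, for any rational $\tau\in(0,1)$, with $\kappa=2/(1+\tau)$. Indeed, $F(y)\le y$ below the mode, and $\kappa y-F(y)=(y-\tau)^2/(1-\tau^2)$ above it.

\section{Polynomially Solvable Special Cases}\label{s:series}

\subsection{Series Systems}

The order constraints now read $1\ge x_1\ge\dots\ge x_n\ge0$. We assume that $F$ is an \emph{S-curve}: it has a continuous derivative $f$ that is nondecreasing on $[0,\beta]$ and nonincreasing on $[\beta,1]$. We also assume that $f$ has no flat intervals. Appendix~\ref{a:main} removes this last assumption from the reduction.

Lemma~2 of \citet{kesrit} claims that some optimal solution has at most one distinct level in $(\beta,1)$. To see that this fails, take the triangular distribution with $\beta=\frac12$, and let
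\[
c=(1,1),\qquad w=(2,1),\qquad B=\tfrac74 .
\]
An optimal solution spends the budget, so both levels are at least $\frac34$ and $z=3-4(1-x_1)^2-2(1-x_2)^2$. The unique optimum is $(\frac{11}{12},\frac56)$, with value $3-\frac1{12}$. The budget-exhausting solutions allowed by the claim are $(\frac78,\frac78)$ and $(1,\frac34)$, with the smaller values $3-\frac3{32}$ and $3-\frac18$.

Below the mode, one level does suffice.

\begin{lemma}\label{l:low}
Let $\beta>0$. Some optimal solution spends the whole budget and, for some $0\le k\le m\le n$, has the form
\[
x=(x_1,\dots,x_k,\underbrace{t,\dots,t}_{m-k},0,\dots,0),\qquad x_1,\dots,x_k\ge\beta>t>0 .
\]
\end{lemma}

To describe the levels, for $u\ge0$ define
\[
\ell(u)=\operatorname*{arg\,min}_{0\le y\le\beta}\,\{F(y)-uy\},\qquad
r(u)=\operatorname*{arg\,max}_{\beta\le y\le1}\,\{F(y)-uy\}.
\]
These are the inverses of $f$ to the left and right of the mode, extended by constants. Both are continuous, $\ell$ is nondecreasing, and $r$ is nonincreasing.

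Given $k$, form the least concave majorant of the points $(C_j,W_j)$, $0\le j\le k$. For $i\le k$, let $\rho_i$ be its slope on $[C_{i-1},C_i]$, so that $\rho_1\ge\dots\ge\rho_k>0$. The usual convex hull scan finds these slopes in $\mathcal{O}(k)$ time.

\begin{lemma}\label{l:high}
For $\alpha\ge0$, the unique maximizer of $\sum_{i\le k}(w_iF(x_i)-\alpha c_ix_i)$ subject to $1\ge x_1\ge\dots\ge x_k\ge\beta$ is given by $x_i=r(\alpha/\rho_i)$.
\end{lemma}

Given also $m\ge\max\{k,1\}$, put $\rho_i=(W_m-W_k)/(C_m-C_k)$ for $k<i\le m$, and define
\begin{equation}\label{e:curve}
x_i(\alpha)=\begin{cases}
r(\alpha/\rho_i), & i\le k,\\
\ell(\alpha/\rho_i), & k<i\le m,\\
0, & i>m.
\end{cases}
\end{equation}
This vector always satisfies the order constraints, so it is feasible whenever
\begin{equation}\label{e:budget}
b(\alpha):=\sum_{i=1}^n c_ix_i(\alpha)=B,\qquad 0\le\alpha\le f(\beta)\min_{i\le m}\rho_i .
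\end{equation}

\begin{prop}\label{p:main}
Let $0<\beta<1$. For some pair $(k,m)$ and some solution $\alpha$ of \eqref{e:budget}, the vector $x(\alpha)$ is optimal. Hence a series system can be solved in $\mathcal{O}(\phi n^2)$ time, where $\phi\ge n$ bounds the time to list and evaluate the solutions of \eqref{e:budget} for one pair.
\end{prop}

\subsection{Running Times}

We count real arithmetic operations, comparisons, and evaluations of $F$, $f$, $\ell$, and $r$. For the named families below, $\ell$ and $r$ have closed forms, using Lambert's function for the gamma and Weibull families. The distribution is fixed, and constants may depend on it. A feasible solution is \emph{$\epsilon$-optimal} if its value is within $\epsilon W_n$ of the optimum.

\begin{prop}\label{p:time}
The following bounds hold for series systems.
\begin{enumerate}
\item[(i)] If $F$ is convex, or triangular with $0<\beta<1$, an optimal solution can be found in $\mathcal{O}(n^2)$ time.
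\item[(ii)] If $F$ is strictly concave, with $f(0)=\infty$ allowed, a feasible solution within $\epsilon$ of the optimal one in every coordinate can be found in $\mathcal{O}(n^2\log(1/\epsilon))$ time.
\item[(iii)] If $F$ is Cauchy, gamma, Erlang, log-normal, logistic, normal, or Weibull, with mode in $(0,1)$, an $\epsilon$-optimal solution can be found in $n^3\log^{\mathcal{O}(1)}(1/\epsilon)$ time.
\end{enumerate}
\end{prop}

A member of these families whose mode is outside $(0,1)$ falls under (i) or (ii).

\citet{kesrit} obtain their factor $\log(1/\epsilon)$ by asserting that their equation (19) has at most one root whenever $f$ is unimodal without flat intervals. For $c=w=(1,1)$ and $B=1$, however, that equation is $f(y)=f(1-y)$. It holds identically for any density symmetric about $\frac12$. The same instance shows that unimodality alone cannot give a bound like (iii).

\begin{prop}\label{p:lower}
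Suppose a deterministic algorithm accesses the distribution only by evaluating $F$, $f$, $\ell$, and $r$, and returns an $\epsilon$-optimal solution for every S-curve whose density has no flat intervals. Then it needs $\Omega(\epsilon^{-1/2})$ evaluations in the worst case, even for $n=2$.
\end{prop}

Polynomial dependence on $1/\epsilon$ is always possible. Rounding $t$ in Lemma~\ref{l:low} down to a multiple of $\epsilon/f(\beta)$ loses at most $\epsilon W_n$, and leaves $\mathcal{O}(n^2/\epsilon)$ convex programs in $x_1,\dots,x_k$.

\section{Conclusion}\label{s:end}

Fortification is hard on stars, while on a series system an optimal plan is determined by two indices and one multiplier. This description corrects and shortens the original analysis, and gives polynomial algorithms for all the S-shaped families it lists for series systems. We leave open whether the bound in Proposition~\ref{p:time}(iii) can be reduced to $\mathcal{O}(n^3\log(1/\epsilon))$.

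\appendix
\section{Appendix}
\subsection{Proofs of Lemmas and Propositions}

\subsubsection{Proposition~\ref{p:hard}}
\begin{proof}
The $\mathcal{NP}$-complete problem \textsc{Partition} \citep{garey} asks whether positive integers $a_1,\dots,a_n$ with sum $2A$ admit a set $S$ with $\sum_{i\in S}a_i=A$. Take the star centered at node $1$, with $c_i=w_i=a_i$ and $B=\tau A$. Every feasible $x$ satisfies
\[
z(x)\le\kappa\sum_i a_ix_i\le\kappa B,
\]
with equality throughout exactly when $x=\tau\mathbf 1_S$ for such a set $S$. If such a set exists, we may assume by complementing that it contains $1$, and then $\tau\mathbf 1_S$ is feasible. So the optimum is $\kappa B$ exactly when a partition exists.
\end{proof}

\subsubsection{Lemma~\ref{l:low}}
\begin{proof}
Take an optimal solution and move it toward $(1,\dots,1)$ until the budget is spent. Fix the coordinates that are at least $\beta$, say the first $k$. The others lie in the intersection of the budget hyperplane with the simplex $\beta\ge x_{k+1}\ge\dots\ge x_n\ge0$. Since $z$ is convex there, we may move them to a vertex of this intersection. Such a vertex lies on an edge of the simplex. The vertices of the simplex are the vectors $(\beta,\dots,\beta,0,\dots,0)$, so a point on an edge has the form $(\beta,\dots,\beta,t,\dots,t,0,\dots,0)$. Finally, enlarge $k$ to include the entries equal to $\beta$.
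\end{proof}

\subsubsection{Lemma~\ref{l:high}}
\begin{proof}
Let $d_j=\sum_{i\le j}(\rho_ic_i-w_i)\ge0$ be the height of the majorant above $(C_j,W_j)$. Then $d_k=0$, and $d_j>0$ implies $\rho_j=\rho_{j+1}$. For nonincreasing $x$, summation by parts gives
\[
\sum_{i\le k}\bigl(w_iF(x_i)-\alpha c_ix_i\bigr)
=\sum_{i\le k}c_i\bigl(\rho_iF(x_i)-\alpha x_i\bigr)
-\underbrace{\sum_{j<k}d_j\bigl(F(x_j)-F(x_{j+1})\bigr)}_{\ge\,0}.
\]
The vector $x_i=r(\alpha/\rho_i)$ is nonincreasing. It uniquely maximizes the first sum on the right, term by term, and it makes the second sum zero.
\end{proof}

\subsubsection{Proposition~\ref{p:main}}\label{a:main}
\begin{proof}
Take $x$ from Lemma~\ref{l:low}, and regard $x_1,\dots,x_k$ and $t$ as the only variables. The only constraints that can be active are the budget and $1\ge x_1\ge\dots\ge x_k$. They are linear, so the KKT conditions hold. Thus for some $\alpha\ge0$, the function $\Lambda=z-\alpha\sum_ic_ix_i$ has nonpositive derivative at $x$ in every direction that preserves $1\ge x_1\ge\dots\ge x_k$.

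If $m>k$, varying $t$ gives $f(t)=\alpha/\rho_m$. Hence $t=\ell(\alpha/\rho_m)$ and $\alpha\le f(\beta)\rho_m$.

If $k>0$, then $\Lambda$ is concave in $(x_1,\dots,x_k)\in[\beta,1]^k$, so these coordinates solve the problem in Lemma~\ref{l:high}. Hence $x_i=r(\alpha/\rho_i)$ for $i\le k$. Let $I$ be the set of nodes under the last linear piece of the majorant. Lowering their levels together is an allowed direction, so
\[
\alpha\sum_{i\in I}c_i\le\sum_{i\in I}w_if(x_i)\le f(\beta)\rho_k\sum_{i\in I}c_i .
\]
Therefore $x=x(\alpha)$ and \eqref{e:budget} holds. There are $\mathcal{O}(n^2)$ pairs $(k,m)$ to try.
\end{proof}

\noindent\textbf{Flat intervals.} If $f$ has flat intervals, then $\ell(u)$ and $r(u)$ may be intervals. Let $x^-(\alpha)$ and $x^+(\alpha)$ use their left and right endpoints in \eqref{e:curve}. The proofs above then give $x^-(\alpha)\le x\le x^+(\alpha)$. Every convex combination of $x^-(\alpha)$ and $x^+(\alpha)$ is nonincreasing. It also has the same value of $\Lambda$ as $x$, by the identity in the proof of Lemma~\ref{l:high} and the definition of $\ell$. The combination of cost $B$ is therefore optimal. So Proposition~\ref{p:main} remains true when $b(\alpha)=B$ is read as saying that $B$ lies between the costs of $x^-(\alpha)$ and $x^+(\alpha)$.

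\subsubsection{Proposition~\ref{p:lower}}
\begin{proof}
Let $T$ be the triangular CDF with mode $\frac12$, and divide $[0,\frac12]$ into $N$ intervals of length $h=1/(2N)$. For each such interval $J=[a,a+h]$, let $\psi_J(y)=\frac{h^2}{10}\sin^2(\pi(y-a)/h)$ on $J$, and $\psi_J=0$ elsewhere. Inside $J$ we have $|\psi_J''|<2$ and $T''=4$. Hence $F_J=T+\psi_J$ is an S-curve whose density has no flat intervals.

Take $c=w=(1,1)$ and $B=1$. Under $F_J$, a feasible $x$ has
\[
z(x)\le F_J(1-x_2)+F_J(x_2)=1+\psi_J(x_2),
\]
with equality if $x_1=1-x_2$. So for $\epsilon\le h^2/40$, an $\epsilon$-optimal solution has $x_2$ in the interior of $J$. Now run the algorithm on $T$. Each evaluation distinguishes $T$ from at most one $F_J$, and the output is $\epsilon$-optimal for at most one $F_J$. Thus at least $N-1$ evaluations are needed, and $N$ can be taken of order $\epsilon^{-1/2}$.
\end{proof}

\subsection{Particular Distributions: Proof of Proposition~\ref{p:time}}

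\noindent\textbf{Convex CDF.} Apply Lemma~\ref{l:low} with $\beta=1$. The first $k$ levels equal $1$, and the budget determines $t$. Each pair $(k,m)$ takes constant time.

\medskip
\noindent\textbf{Triangular distribution.} For $0\le u\le f(\beta)=2$ we have $\ell(u)=\beta u/2$ and $r(u)=1-(1-\beta)u/2$. The sums of $w_i$ and of $\rho_ic_i$ agree over each maximal linear piece of the majorant, and over $k<i\le m$. Substitution therefore gives
\[
b(\alpha)=C_k+\frac{\alpha D}{2},\qquad z(x(\alpha))=W_k+\frac{\alpha^2D}{4},\qquad
D=\beta\,\frac{C_m-C_k}{\rho_m}-(1-\beta)\sum_{i\le k}\frac{c_i}{\rho_i}.
\]
So \eqref{e:budget} is linear, and if $D=0$ it suffices to test $\alpha=0$. After $\mathcal{O}(n)$ work for each $k$, each pair takes constant time. This proves (i).

\medskip
\noindent\textbf{Strictly concave CDF.} Take $\beta=0$ and $k=m=n$. As $\alpha$ grows from $0$, the cost $b(\alpha)$ falls continuously from $C_n$ toward $0$, so $b(\alpha^*)=B$ for some $\alpha^*$. By Lemma~\ref{l:high}, $x(\alpha^*)$ is optimal. For $0<y<1$, we have $x_i(\alpha)=y$ exactly when $\alpha=\rho_if(y)$. Since all coordinates are nonincreasing in $\alpha$, it follows that $x_i(\alpha^*)\ge y$ exactly when $b(\rho_if(y))\le B$. This test takes $\mathcal{O}(n)$ time. One bisection per coordinate rounds $x(\alpha^*)$ down to a common grid of spacing at most $\epsilon$, which preserves feasibility. This proves (ii).

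\medskip
\noindent\textbf{The remaining families.} We approximate $\ell$ and $r$ by piecewise polynomials, using the standard device of a geometrically graded mesh. Let $\delta>0$ be small, and put $L=\log(1/\delta)$.

\begin{lemma}\label{l:approx}
Let $F$ be as in (iii), and let $g$ be $\ell$ or $r$, restricted to $[0,f(\beta)]$.
\begin{enumerate}
\item[(a)] For some $\gamma=e^{-\mathcal{O}(L^2)}$, the function $g$ varies by at most $\delta/2$ on every interval of length $\gamma$.
\item[(b)] In $L^{\mathcal{O}(1)}$ time one can construct a piecewise polynomial $\tilde g$, with $\mathcal{O}(L^2)$ pieces of degree $\mathcal{O}(L)$, such that $(g-\delta)^+\le\tilde g\le g$ on each closed piece.
\end{enumerate}
\end{lemma}

\begin{proof}
Each listed density is positive and analytic near every point of $(0,1]$, and also near $0$ if $f(0)>0$. At these points $f'$ vanishes only at $\beta$, and $f''(\beta)<0$. The formulas for the densities give $|f'|\ge e^{-\mathcal{O}(L^2)}$ at points of $[0,1]$ at distance at least $\delta/6$ from $0$ and $\beta$. Integrating over the middle third shows that $f$ changes by at least $e^{-\mathcal{O}(L^2)}$ across any interval of length $\delta/2$ on one side of $\beta$. This gives (a).

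For (b), put $\Delta(u)=\min\{u,f(\beta)-u\}$. We claim that there are constants $M$ and $\eta\in(0,\frac12]$ with the following property. About each $u\in(0,f(\beta))$ with $0<g(u)<1$, the function $g$ continues holomorphically to the disc of radius $\eta\Delta(u)$, with modulus at most $M$. Away from $u=0$ and $u=f(\beta)$, this follows from the inverse function theorem and compactness. Near $f(\beta)$ it holds because $f''(\beta)<0$ makes $g$ an analytic function of $\sqrt{f(\beta)-u}$. Values of $u$ near $0$ arise only when $g=\ell$ and $f(0)=0$, which leaves two cases.
\begin{itemize}
\item For a gamma (including Erlang) or Weibull density of shape $a>1$, put $q=1$ or $q=a$, respectively, and $p=q/(a-1)$. Then $f(y)^p$ is an analytic function of $y^q$ with a simple zero at $0$. Inverting gives $\ell(u)=u^{1/(a-1)}U(u^p)$ with $U$ analytic at $0$.
\item For a log-normal density, $\ell(u)=\beta\exp\bigl(-\sigma\sqrt{2\log(f(\beta)/u)}\bigr)$.
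\end{itemize}
Both expressions are holomorphic and bounded for small $u$ in the right half-plane, which proves the claim. Cauchy's estimate now gives $|g^{(d)}(u)|/d!\le M(\eta\Delta(u))^{-d}$.

Use a constant approximation where $g$ is constant and, by (a), within $\gamma$ of either end of $[0,f(\beta)]$. Divide the rest into $\mathcal{O}(\log(1/\gamma))$ intervals $I$ with $|I|\le\frac\eta2\min_I\Delta$. Interpolation at any $d$ distinct points of $I$ has error at most
\[
|I|^d\sup_I|g^{(d)}|/d!\le M2^{-d},
\]
which is at most $\delta/2$ for some $d=\mathcal{O}(L)$. Finally, subtract $\delta/2$ from the approximation, and replace it by $0$ on the interval where $g\le\delta$.
\end{proof}

\begin{proof}[Proof of (iii)]
Since $f(g(u))=u$ wherever $g$ is not locally constant, integration by parts gives
\[
F(g(u))=F(g(0))+ug(u)-\int_0^u g .
\]
Fix $(k,m)$, and substitute $\tilde g$ for $g$ in \eqref{e:curve} and in the last two terms of this identity. On the range of $\alpha$ in \eqref{e:budget}, we obtain a vector $\tilde x(\alpha)$, its cost $\tilde b(\alpha)\le b(\alpha)$, and a function $\tilde z(\alpha)$ within $2f(\beta)\delta W_n$ of $z(x(\alpha))$. Both $\tilde b$ and $\tilde z$ are piecewise polynomials of degree $\mathcal{O}(L)$ with $\mathcal{O}(nL^2)$ pieces. The breakpoints come in $\mathcal{O}(L^2)$ sorted lists, because $\rho_1\ge\dots\ge\rho_k$, and each breakpoint changes one summand. A sweep therefore computes all pieces in $nL^{\mathcal{O}(1)}$ time.

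Whether two univariate polynomial inequalities of degree at most $d$ have a common solution in a given interval can be decided in $d^{\mathcal{O}(1)}$ operations \citep[Chapter~10]{basu}. On each closed piece, apply this test to
\[
\tilde b(\alpha)\le B,\qquad \tilde z(\alpha)\ge\theta,
\]
and use bisection to find an attainable $\theta$ within $\delta W_n$ of the largest one, if there is any. Keep the best piece over all pairs $(k,m)$. The multiplier from Proposition~\ref{p:main} satisfies the first inequality, so the best $\theta$ is at least $z^*-\mathcal{O}(\delta)W_n$, where $z^*$ is the optimum.

On the best piece, $\mathcal{O}(L^2)$ bisection steps with the same test give a point $\alpha'$ within $\gamma\min_i\rho_i$ of a solution $\hat\alpha$ of both inequalities. Return the nonincreasing vector $x'_i=(x_i(\alpha')-2\delta)^+$. By Lemma~\ref{l:approx},
\[
x_i(\hat\alpha)-3\delta\le x'_i\le(x_i(\hat\alpha)-\delta)^+\le\tilde x_i(\hat\alpha).
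\]
The upper bound shows that $x'$ costs at most $\tilde b(\hat\alpha)\le B$. The lower bound and $f\le f(\beta)$ give $z(x')\ge z^*-\mathcal{O}(\delta)W_n$. Taking $\delta$ to be a small constant multiple of $\epsilon$ makes $x'$ $\epsilon$-optimal. The total time is $n^3L^{\mathcal{O}(1)}$.
\end{proof}

\end{document}
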